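# Prime factorisation of stable-matching instances: a short proof from one stable matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Ishida showed that a stable marriage instance with n agents on each side and strict complete preferences has a unique finest partition into mutually top-ranked blocks. He also showed that this partition factors the execution digraph of deferred acceptance, the antimatroid of proposals and the lattice of stable matchings. We derive the whole theorem from the Gale–Shapley theorem and one known observation: a stable matching never leaves a block. The finest partition is obtained from the couples of any stable matching by merging groups whenever an agent prefers an outsider to an insider. No laminarity argument is needed, and the proof is itself an O(n²) algorithm. For the same instances we also prove a statement that Ishida tested by computer: the prime summands of the antimatroid are the connected components of the graph of proposals.

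## 1. Introduction

The prime factors of a stable-matching instance are defined from its preference lists, so it is natural to search the lists for them. This paper starts from a solution of the instance, and asks how much of the factorisation one stable matching supplies.

Throughout, the two sides have equal size and preferences are strict and complete. A block is a set of agents that is *closed*, meaning that its members rank one another above all outsiders, and *balanced*, meaning that it has equally many agents from each side. The main theorem of Ishida [1, Theorems 6 and 7] has two parts. First, there is a unique finest partition into blocks, and its parts are prime. Second, every partition into blocks makes the execution digraph a Cartesian product, the proposal antimatroid a direct sum and the stable lattice a direct product. These are Theorems 3 and 4 below.

Of the two conditions on a block, balance is the awkward one. A set that is not closed tells us whom to add, whereas a set that is not balanced does not. A stable matching removes the difficulty, because every block is a union of its couples (Lemma 2) and every union of couples is balanced. Only closedness remains, and forced merging achieves it. The same lemma confines the run, because nobody proposes below their final partner.

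*Relation to Ishida's proof.* The proofs in [1] are individually short. The saving here is in the number of separate arguments.

| Conclusion | In [1] | Here |
|---|---|---|
| Stable matchings stay inside blocks | a blocking pair | the same (Lemma 2) |
| Proposals stay inside blocks | a count at the first proposal to leave its block | Lemma 2, applied to the final matching |
| A finest partition exists | laminarity, a common refinement of two partitions, iteration | merge the couples of Lemma 2 |
| It is efficiently computable | mutual-rank filtration, block forest, covering criterion | the same merging |

In exchange, our uniqueness proof uses the existence of a stable matching, which that of [1] does not. We include the classical proof of existence, in which blocks play no part. No result of [1] is assumed.

*Related work.* Deferred acceptance is due to Gale and Shapley [2], and its serial form to McVitie and Wilson [3]. Lemma 2 is not new. According to [1] it is the first criterion of Veklerov [4], its proof appears in [5, Proposition 6.2], and Rudov [6, Lemma 1] proves it for more general sets called fragments. Ishida [1, Section 2] uses a stable matching to obtain balance for a different partition, the components of the union of all stable matchings. A structure built on the couples of one stable matching occurs in the jealousy graphs of Hoffman, Moeller and Paturi [7]. Finding a finest partition by forced merging is a standard device, as in Atkinson's algorithm for permutation groups [8]. The contribution here is to deduce the entire factorisation theorem from Lemma 2.

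*How the statements are labelled.* PROVED marks a statement proved here for every size. RECALLED marks a known fact, repeated with its known proof. Nothing rests on a computer check.

*Organisation.* Section 2 sets up the model. Sections 3 and 4 prove the main theorem. The remaining sections are supplements: Section 5 determines how the run itself splits, Section 6 recovers the census of [1], and Section 7 restates two open problems.

## 2. Preliminaries: runs as sets of proposals

### Instances and blocks

An *instance* I has n ≥ 1 proposers and n receivers, each with a strict order on the whole opposite side. We write y >ₓ z when x prefers y to z. A *matching* μ divides all the agents into proposer–receiver *couples*, and μ(x) is the partner of x. It is *stable* if it has no *blocking pair*, that is, no proposer and receiver who prefer each other to their partners.

The set Stab(I) of stable matchings is ordered by putting μ above ν when every proposer weakly prefers μ. This order is a lattice [9]. An order isomorphism between lattices preserves meets and joins, so we need only track the order.

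A set S of agents is *closed* if no member prefers an agent outside S to an agent inside S. It is *balanced* if it contains as many proposers as receivers. A *block* is a non-empty closed balanced set. Restricting the preferences to a block S gives an instance I|S.

A *block partition* is a partition of all the agents into blocks; in [1] it is called input-independent. An instance is *prime* if its only block partition has one part, and a block S is prime if I|S is.

### Runs

A *proposal* is a proposer–receiver pair (p,r). In a set X of proposals, a member (p,r) is *rejected* if X also contains some (p′,r) with p′ >ᵣ p. Otherwise it is *held*.

In deferred acceptance each proposer works down its list, moving on only after a rejection, and each receiver keeps the best offer so far. A state is therefore described by the set X of proposals made, and the algorithm is the following rule.

> **(1)** A proposal (p,r) ∉ X may be added to X exactly when (p,r′) is a rejected member of X for every r′ >ₚ r.

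A *run* is a sequence of such additions starting from ∅, and the sets reached by runs are *feasible*. They form the family F(I). The *execution digraph* G(I) has vertex set F(I), root ∅, and an arc of colour p from X to X ∪ {(p,r)} whenever (1) allows the addition. These are the objects of [1], whose event (p,i) is the proposal of p to its (i+1)-st choice.

### Lemma 1 (two facts about runs) [RECALLED]

*(a) F(I) is an antimatroid: it contains ∅, every non-empty member has an element whose removal leaves a member, and it is closed under union.*

*(b) Every run extends to one whose held proposals form a stable matching μ, and in which every proposal (p,r) satisfies r ≥ₚ μ(p).*

**Proof.** (a) The empty sequence is a run, and the last step of a run can be dropped. A proposal rejected in X is rejected in every superset of X. Hence one run followed by another, with repetitions omitted, still obeys (1).

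(b) Continue until nothing can be added. Each receiver that has been addressed holds exactly one proposal, and by (1) only the last proposal of a proposer can be held. A proposer with no held proposal would have been rejected by all n receivers, who would then hold n other proposers. So the held proposals form a matching μ, and p has proposed precisely to the receivers r ≥ₚ μ(p). If r >ₚ μ(p), then (p,r) is rejected, so r prefers μ(r) to p. Thus μ is stable. QED

**Attribution.** Part (b) is the Gale–Shapley theorem [2,3]. Part (a) is from [1, Theorem 4], and in the main theorem it only justifies the word antimatroid.

## 3. Couples, and the unique finest partition

### Lemma 2 (a stable matching never leaves a block) [RECALLED]

*If μ is stable, every block is a union of couples of μ.*

**Proof.** If some member of a block is matched outside it, then by balance both a proposer and a receiver of the block are. By closedness these two form a blocking pair. QED

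### Theorem 3 (the finest partition) [PROVED]

*Let I be an instance with equal sides and strict complete preferences. Take the couples of any stable matching as initial groups. While some agent x prefers an agent z outside its group to an agent y inside it, merge the groups of x and z.*

*The result is a block partition that refines every block partition, so it does not depend on the choices made. It is the only partition into prime blocks.*

**Proof.** A stable matching exists by Lemma 1(b), and the merging stops after at most n − 1 steps. The final groups are closed because no merge is available, and balanced because they are unions of couples.

Now fix any block partition. At all times, each group lies inside one of its parts. This holds initially by Lemma 2. It survives a merge because the part containing x and y is closed, and so contains z.

For the last assertion, note that the blocks of I|S are exactly the blocks of I contained in the block S, since S is closed. So a block partition has only prime parts exactly when no other block partition refines it, that is, exactly when it is the finest. QED

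*Example.* Take the following lists, best first.

| | | | |
|---|---|---|---|
| p₁ | r₁ r₂ r₃ | r₁ | p₁ p₂ p₃ |
| p₂ | r₁ r₂ r₃ | r₂ | p₂ p₁ p₃ |
| p₃ | r₃ r₁ r₂ | r₃ | p₃ p₁ p₂ |

The couples {pᵢ,rᵢ} form a stable matching. Since p₂ prefers r₁ to r₂, the first two couples merge, and the process stops. If the list of p₁ is changed to r₁ r₃ r₂, the first merge forces a second and the instance is prime. It still has the blocks {p₁,r₁} and {p₃,r₃}. Blocks like these, which belong to no block partition, are why [1] needs a covering criterion. Merging needs no separate test for them.

### Corollary 3.1 (running time) [PROVED]

*The finest partition can be found with O(n²) unit-cost operations, which is linear in the number of list entries.*

**Proof.** A run has at most n² steps, each taking constant time once ranks are tabulated. For the merging, let each agent read its list from the top. Call an agent *due* if it has read fewer entries than its group has couples. A due agent x reads its next entry z, and their groups are merged if they differ.

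Every entry x has read lies in its group. When x is due, the group also contains an unread entry y, so each merge is one that Theorem 3 allows. When nobody is due, every group is closed. There are at most 2n² readings and n − 1 merges. After a merge, the group labels, group sizes and list of due agents can be rebuilt in O(n) operations. QED

## 4. One lemma, three products

The *direct sum* of set families on disjoint ground sets consists of all unions of one member from each. The *Cartesian product* of rooted coloured digraphs has tuples as vertices and the tuple of roots as its root. An arc moves one coordinate along an arc of that factor and keeps its colour.

### Theorem 4 (products) [PROVED]

*Let S₁, …, Sₛ be any block partition of an instance I with equal sides and strict complete preferences, and put Iᵢ = I|Sᵢ. Taking unions gives*

$$
F(I)=\bigoplus_i F(I_i),\qquad
G(I)\cong G(I_1)\,\square\cdots\square\,G(I_s),\qquad
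\mathrm{Stab}(I)\cong\prod_i \mathrm{Stab}(I_i),
$$

*as antimatroids, as rooted proposer-coloured digraphs and as lattices respectively.*

**Proof.** Call a pair (p,r) *internal* if p and r lie in the same part. Since the parts are closed:

> **(2)** If (p,r) is internal and r′ ≥ₚ r, then (p,r′) is internal.

By Lemma 2, every couple of a stable matching is internal. By Lemma 1(b) and (2), so is every proposal of every run.

Let X be a set of internal proposals, let Xᵢ consist of those inside Sᵢ, and let p, r ∈ Sᵢ. By (2), rule (1) for (p,r) inspects only proposals addressed to receivers in Sᵢ. So (p,r) may be added to X in I exactly when it may be added to Xᵢ in Iᵢ. The runs of I are therefore exactly the interleavings of runs of the Iᵢ. This gives both the direct sum and the Cartesian product.

A matching with internal couples is a union of matchings μᵢ of the Iᵢ, and by (2) any blocking pair for it is internal. So it is stable exactly when every μᵢ is. Matchings are compared proposer by proposer, so the order is the product order. QED

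Theorems 3 and 4 together are the main theorem of [1].

## 5. The converse, and how the run does split

Let E be the union of all feasible sets, viewed as a bipartite graph on the agents. By Lemma 1, E is feasible and contains a matching of all the agents. A partition of E into E₁, …, Eₜ is a *factorisation* if F(I) is the direct sum of the families {X ∩ Eᵢ : X ∈ F(I)}.

Ishida [1, Section 4] proves that the components of E give a factorisation and that no factorisation splits a proposer. That the components give the finest factorisation is checked there for all instances with n = 3 and for samples with n = 4 and 5. It holds at every size.

### Theorem 5 (the summands are the components) [PROVED]

*For an instance with equal sides and strict complete preferences, a partition of E is a factorisation if and only if no agent occurs in two of its parts. Hence the connected components of E form the unique finest factorisation.*

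**Proof.** Take a factorisation. Since E and ∅ are feasible, each Eᵢ is feasible. A proposer occurring in Eᵢ therefore has its first proposal in Eᵢ, and so occurs in no other part.

The proposals held in Eᵢ pair its receivers with distinct proposers, so Eᵢ has at most as many receivers as proposers. The numbers of receivers in the parts thus sum to at most n. All n receivers occur in E, so none occurs in two parts.

Conversely, suppose no agent occurs in two parts. If (p,r) ∈ Eᵢ and r′ >ₚ r, then (p,r′) lies in Eᵢ, and hence so does every proposal of E addressed to r′. Deleting from a run all proposals outside Eᵢ therefore leaves a run. So X ∩ Eᵢ is feasible whenever X is, and unions of such sets are feasible by Lemma 1(a). QED

This also recovers the failure of the converse to Theorem 4 for every n ≥ 2 [1, Theorem 8]. Let each pᵢ rank rᵢ first, and let r₁ rank p₁ last. Then E is the stable matching with couples {pᵢ,rᵢ}, so F(I) has n summands. But r₁ prefers every other proposer to p₁, so merging produces a single group and I is prime.

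## 6. The census

The count in [1, Theorem 9 and Corollary 9.1] needs only uniqueness, so it follows from Theorem 3. We give Ishida's argument in probabilistic form and claim no new idea for it.

### Corollary 6 (counting prime instances) [RECALLED]

*Let πₙ be the fraction of the (n!)²ⁿ instances of size n that are prime. Then*

$$
1=(n!)^2\sum_{m_1+2m_2+\dots+nm_n=n}\ \prod_{k=1}^n\frac1{m_k!}\left(\frac{\pi_k}{(k!)^2\binom nk^{2k}}\right)^{m_k}.
$$

*The term with mₙ = 1 is πₙ, so this is a recursion. As n → ∞,*

$$
1-\pi_n=\frac{n!}{n^{2n}}\left(1+\frac{7n}{2(n-1)^3}+\frac{49n(n-2)(n-3)}{8(n-1)^7}+O(n^{-6})\right).
$$

**Proof.** Choose the lists independently and uniformly. A given balanced set with k proposers is a prime block with probability $\pi_k\binom nk^{-2k}$, and these events are independent for disjoint sets. There are $(n!)^2/\prod_k m_k!\,(k!)^{2m_k}$ partitions into balanced sets of which mₖ have k proposers. By Theorem 3, exactly one partition consists of prime blocks. This proves the identity, which gives π₁ = 1 and π₂ = 7/8.

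The term with m₁ = n equals n!/n²ⁿ. Any term divided by this one is

$$
\frac{n!}{m_1!}\prod_{k\ge2}\frac{w_k^{m_k}}{m_k!},
\qquad w_k=\frac{\pi_k\,n^{2k}}{(k!)^2\binom nk^{2k}}.
$$

Since w₂ = 7/(2(n−1)⁴), the terms with (m₁,m₂) = (n−2,1) and (n−4,2) give the two displayed corrections.

For the rest, put uₖ = nᵏwₖ, so that u₂ = O(n⁻²). For 3 ≤ k ≤ n−3 we have $\binom nk\ge\binom n3$, and so uₖ ≤ (c/n³)ᵏ for an absolute constant c. For k = n−2 and k = n−1 we have uₖ ≤ nᵏ/(k!)². Hence v = u₃ + ⋯ + uₙ₋₁ is O(n⁻⁹). Since $n!/m_1!\le n^{n-m_1}$, the remaining ratios with mₙ = 0 sum to at most

$$
e^{u_2+v}-1-u_2-u_2^2/2=O(n^{-6}).
$$

QED

The recursion gives 2, 888 and 88,478,208 decomposable instances for n = 2, 3 and 4, in agreement with [1].

## 7. Open problems

None of the five problems in [1] is settled here. Theorem 5 lets two of them be stated directly in terms of the graph E.

**A.** Among instances of size n with E connected, is the least number of feasible sets 3·2ⁿ⁻¹ − 1? This is Problem A of [1].

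**B.** For each n, does every number of edges from 2n − 1 to n² − n + 1 occur for some connected E? This is Problem C of [1].

## Data and code availability

No data or code were used.

## Generative AI disclosure

This paper, including its proofs, was written by an AI model.
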